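# A Square-Root Law for the Structure of Multivariate Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial information decomposition of Williams and Beer divides the information that $n$ sources provide about a target into doubly exponentially many atoms. Without further assumptions, every one of them can matter. Here we determine how much of this structure is available to sources of limited dependence. We measure dependence by the relaxation time $\tau$ of the sources under resampling, with any subset held fixed. The target has a bounded number of outcomes but is otherwise arbitrary. For large $n$, $\tau\ge2$ and $2^{-n}\le\varepsilon\le1/150$, recording all Williams–Beer redundancies to within $\varepsilon$ takes $2^{\Theta(\min\{n,\sqrt{n\tau}\log(1/\varepsilon)\})}$ bits in the worst case. In the same range of $\tau$, the most information that a typical middle-layer atom can carry decays exponentially in $\sqrt{n/\tau}$. The upper bounds hold for all finite source alphabets, while the matching lower bounds use large alphabets. Finally, exactly independent sources are strictly simpler: at fixed accuracy, $2^{O(n^{1/3}\log n)}$ bits suffice.

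## I. Introduction

Many questions about complex systems ask how information about one variable is spread over many others. Williams and Beer [1] gave these questions a general form by dividing mutual information into nonnegative atoms, one for each combination of redundancy and synergy. Their framework now supports a large literature [2]. They also identified its main obstacle, which is that the number of atoms grows like the Dedekind numbers. They suggested that constraints among the variables might remove much of this complexity.

There have been three main responses. One is to speed up the calculation of all atoms [3]. Another is to retain only averages of the atoms that can be computed from Shannon quantities [4]. A third observes that, in any one system, the nonzero atoms of [1] lie on a few chains of the lattice [5]. This reduces a doubly exponential description to an exponential one. None of these approaches says how much structure a large system can actually have.

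Here we answer that question for sources with a given relaxation time, a standard measure of dependence in statistical physics. We find, up to a constant in the exponent, how many bits are needed to record the whole decomposition at a given accuracy. We obtain matching bounds on the order of interaction needed to describe it, and on the information that a typical atom from the middle of the lattice can carry. All three are governed by a square root. To our knowledge, no subexponential description was previously known even for independent sources. Related methods are credited in Appendix A, and the formal statements and proofs are in Appendix C.

## II. The Size of a Partial Information Diagram

A *system* consists of a target $S$ with at most $q$ outcomes and sources $\mathbf R=(R_1,\dots,R_n)$, all taking finitely many values. We identify a group of sources with its index set $A\subseteq[n]$. Logarithms are to base 2.

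Weighting the specific information of [1] by the probability of the outcome gives

$$
j_s(A)=p(s)\,I(S=s;A)=\sum_{\mathbf a}p(s,\mathbf a)\log\frac{p(s|\mathbf a)}{p(s)}. \tag{1}
$$

This quantity lies in $[0,1]$, vanishes for $A=\emptyset$, increases with $A$, and sums over $s$ to $I(S;A)$.

The nodes of the redundancy lattice are the nonempty antichains $\alpha$ of nonempty groups. The redundancy at a node is

$$
I_{\min}(\alpha)=\sum_s\min_{A\in\alpha}j_s(A). \tag{2}
$$

Write ${\uparrow}\alpha$ for the family of groups that contain a member of $\alpha$. The atoms $\Pi$ are defined by requiring that $I_{\min}(\alpha)$ be the sum of $\Pi(\beta)$ over all $\beta$ with $\alpha\subseteq{\uparrow}\beta$.

Each minimum in Eq. (2) is the length of the set of $t\ge0$ for which $\alpha\subseteq\{A:j_s(A)>t\}$. Sorting the values of $t$ by this level set gives

$$
\Pi(\alpha)=\sum_s\Big[\min_{A\in{\uparrow}\alpha}j_s(A)-\max_{B\notin{\uparrow}\alpha}j_s(B)\Big]_+ , \tag{3}
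$$

which is the chain structure noted in [5].

No atom can be discarded in general. For every $\alpha$, a secret sharing scheme reveals a uniform bit to the groups in ${\uparrow}\alpha$ and hides it from all others [6, 7]. In that system, $\Pi(\alpha)=1$ and all other atoms vanish.

To measure the structure available in a restricted class of systems, call two systems *$\varepsilon$-distinguishable* if $I_{\min}(\alpha)$ differs between them by more than $\varepsilon$ for some $\alpha$. Let $N$ be the largest number of pairwise $\varepsilon$-distinguishable systems in the class. Then $\lceil\log N\rceil$ bits suffice to record all redundancies of any member to within $\varepsilon$, and $\log N$ bits are necessary to record them to within $\varepsilon/2$.

## III. Measuring Dependence Among Sources

Suppose that the sources in $A$ are held fixed, while each remaining source is resampled at unit rate from its distribution given all the others. How long does this process take to forget where it started?

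We define the *relaxation time* as the least $\tau\ge1$ such that

$$
\mathbb E\operatorname{Var}(f\,|\,\mathbf R_A)\le\tau\sum_{i\notin A}\mathbb E\operatorname{Var}(f\,|\,\mathbf R_{-i}) \tag{4}
$$

for every $A$ and every function $f$ of the sources. Here $\mathbf R_{-i}$ denotes all sources except $R_i$. If no constant works, then $\tau=\infty$.

For example, independent sources have $\tau=1$, by the Efron–Stein inequality [8]. Two uniform bits that disagree with probability $p\le\frac12$ have $\tau=1/(2p)$. An Ising model with weights $\exp(\frac12x^{\mathsf T}Jx+h^{\mathsf T}x)$ and $0\preceq J\prec I$ has $\tau\le1/(1-\|J\|)$, however many spins it contains [9].

Note that Eq. (4) does not involve the target. The target may be any deterministic or noisy function of the sources, so even independent binary sources leave $2^n$ free parameters. We write $N(n,\tau,\varepsilon)$ for the number $N$ associated with systems of relaxation time at most $\tau$.

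## IV. The Square-Root Law

Fix $q\ge2$. Our main result (Theorem 1) is that, for large $n$, $\tau\ge2$ and $2^{-n}\le\varepsilon\le1/150$,

$$
\log\log N(n,\tau,\varepsilon)=\Theta\Big(\min\Big\{n,\ \sqrt{n\tau}\,\log\frac1\varepsilon\Big\}\Big). \tag{5}
$$

Thus, at fixed accuracy and bounded relaxation time, $2^{O(\sqrt n)}$ bits record every redundancy. This is far fewer than the number of mutual informations $I(S;A)$, let alone the number of atoms.

The systems that give the lower bound already differ in their mutual informations. Consequently, no other measure of redundancy can lead to a shorter description.

The reason for the square root is as follows. Conditioning on $\mathbf R_A$ is the limit of the resampling process, whose generator depends linearly on which sources belong to $A$. The nonzero decay rates lie between $1/\tau$ and $n$. A polynomial of degree about $\sqrt{n\tau}$ can separate these rates from zero, so all $2^n$ posterior distributions are close to a single polynomial in the membership variables. For the converse, we construct quantized Gaussian sources that encode an arbitrary family of half-sized subsets of about $\sqrt{n\tau}$ blocks.

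The same scale governs the order of interactions. Exactly, $I(S;A)$ is the sum of the interaction informations between $S$ and all nonempty subsets of $A$. Approximately, fewer orders suffice. For each $\varepsilon>0$ there are coefficients $J(T)$ such that

$$
\Big|I(S;A)-\sum_{T\subseteq A,\ |T|\le d}J(T)\Big|\le\varepsilon\quad\text{for all }A,\qquad d=O_{q,\varepsilon}(\sqrt{n\tau}). \tag{6}
$$

For $2\le\tau\le n$ and $\varepsilon\le1/150$, this order is optimal up to a constant (Theorem 2).

The coefficients $J(T)$ are not the interaction informations themselves. For the parity of $n$ independent bits, every interaction information below the top order vanishes, and yet Eq. (6) holds with $d=O(\sqrt n)$.

## V. Why Most Atoms Are Nearly Empty

We next ask how much information a single atom can carry. Let $\Pi^*_\tau(\alpha)$ be the supremum of $\Pi(\alpha)$ over systems with relaxation time at most $\tau$. Both the sources and the target may be tailored to $\alpha$.

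Call $\alpha$ a *middle-layer* node if ${\uparrow}\alpha$ contains every group larger than $\lceil n/2\rceil$ and no group smaller than $\lceil n/2\rceil$. There are $2^{\binom n{\lceil n/2\rceil}}$ such nodes, which is the size of the whole lattice raised to the power $1-o(1)$ [10]. For $\tau\ge2$, all but at most $2^{2^{n/2}}$ of them satisfy

$$
\tfrac17\,e^{-19\sqrt{n/\tau}}\ \le\ \Pi^*_\tau(\alpha)\ \le\ 4q\,2^{-c\sqrt{n/\tau}}, \tag{7}
$$

where $c>0$ is an absolute constant (Theorem 3). The upper bound holds throughout the lattice, with the same number of exceptions.

There is therefore a transition when $\tau$ is of order $n$. Well below it, almost every atom is nearly empty in every system. Well above it, any middle-layer atom can carry almost all of the information about a uniform binary target.

Exact independence behaves differently from weak dependence. For independent sources, at fixed $q$ and $\varepsilon$,

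$$
\log\log N=O(n^{1/3}\log n), \tag{8}
$$

and almost every atom is exponentially small in $n$ (Theorem 4). In contrast, the lower bound of order $\sqrt n$ in Eq. (5) persists for every fixed $\tau>1$. Arbitrarily weak dependence thus permits structures that independent sources cannot produce.

## VI. Discussion

The aim of this paper has been to find how much of the redundancy lattice a large system can use. For a target with boundedly many outcomes, the answer is set by the relaxation time of the sources. This confirms the expectation in [1] that constraints among the variables remove most of the complexity, and it also gives the limit of that reduction. Conversely, a large atom of typical form is evidence that the sources relax slowly.

The results have several limitations. They concern the length of a description, and do not bound the time or the number of samples needed to find it. The upper bounds on redundancies and atoms are for $I_{\min}$. Equation (7) bounds atoms individually, and many small atoms may together be substantial.

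Two cases also remain unresolved. Our lower bounds use large source alphabets, so the upper bounds may not be sharp for binary sources. For independent sources, we have no lower bound matching Eq. (8).

## Appendix A: Related Approximation Results

Short descriptions of set functions have been studied for coverage functions [11] and submodular functions [12]. Bounded submodular functions can be approximated on average by functions of few variables [13]. An average guarantee does not suffice here, because Eq. (2) takes minima over arbitrary families of groups.

The use of Chebyshev polynomials to save a square root is due, in related settings, to Linial and Nisan [14] and Nisan and Szegedy [15]. It has been applied to summaries of marginals [16] and to projections onto ground states [17]. The sampling step in Lemma 3 is Maurey's empirical method.

The variance inequality in Lemma 4 has an entropy counterpart due to Ascolani, Lavenant and Zanella [18]. We prove the form that we need by the $L^2$ method used in [19]. Lemma 5 is inspired by span programs and their witness vectors [20, 21].

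The partition in Theorem 4 follows an idea of Babai, Frankl and Simon [22]. Diakonikolas, Kane and Ren [23] combined such a partition with polynomial approximation to obtain the exponent $1/3$ for learning disjunctions.

## Appendix B: Definitions and Standard Facts

Functions of $\mathbf R$ carry the norm $\|f\|^2=\mathbb Ef^2$. Let $P_A$ be conditional expectation given $\mathbf R_A$, and put

$$
D_i=I-P_{[n]\setminus\{i\}},\qquad b_i=\mathbf 1[i\notin A],\qquad H_A=\sum_i b_iD_i .
$$

The operator $H_A$ vanishes on the range of $P_A$. By Eq. (4), its spectrum on the orthogonal complement lies in $[1/\tau,n]$.

Let $g_s=p(s|\mathbf R)$ and $\eta(t)=t\log t$. Then

$$
j_s(A)=\mathbb E\,\eta(P_Ag_s)-\mathbb E\,\eta(P_\emptyset g_s). \tag{A1}
$$

On $[0,1]$ we have $-1\le\eta\le0$. Since $\int_0^1(\eta')^2=(\ln2)^{-2}$, the Cauchy–Schwarz inequality also gives $|\eta(t)-\eta(t')|\le2\sqrt{|t-t'|}$.

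Besides the inequalities of Hoeffding, McDiarmid and Pinsker, we use three facts.

**Fact 1** (Sauer's lemma for half-spaces). A collection of $K$ affine inequalities in $M$ real unknowns has at most $(K+1)^{M+1}$ patterns of truth values.

**Fact 2** [19]. Consider a probability density proportional to $e^{-U}$ on a Euclidean space, with $U$ smooth and convex. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. For smooth, compactly supported $u$, we have $\mathbb E\mathcal Lu=0$ and

$$
\mathbb E(\mathcal Lu)^2=\mathbb E\big[\|\nabla^2u\|_{\mathrm{HS}}^2+\langle\nabla u,\nabla^2U\,\nabla u\rangle\big].
$$

The functions $\mathcal Lu$ are dense among square-integrable functions of mean zero.

**Fact 3** [24]. For $2^{-n}\le\delta\le1/3$, the OR function on $\{0,1\}^n$ is uniformly within $\delta$ of a polynomial of degree $O(\sqrt{n\log(1/\delta)})$.

Below, $c$ and $C$ are positive absolute constants that may change between occurrences.

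## Appendix C: Supporting Proofs

**Lemma 1.** *Let $K\ge1$, $0<\delta\le1$ and $d=\lceil\sqrt K\log(4/\delta)\rceil$. There is a polynomial $Q$ of degree $d$ with $Q(0)=1$ and $|Q|\le\delta/2$ on $[1/K,1]$. The absolute values of its coefficients sum to at most $9^d$.*

*Proof.* With $T_d$ the Chebyshev polynomial, take

$$
Q(t)=\frac{T_d(1+1/K-t)}{T_d(1+1/K)}.
$$

On $[1/K,1]$, the numerator has absolute value at most 1. The denominator is at least

$$
\tfrac12(1+K^{-1/2})^d\ge\tfrac12\,2^{d/\sqrt K}\ge2/\delta .
$$

The absolute coefficients of $T_d$ sum to at most $3^d$, by its recurrence. The same is true of $(1+1/K-t)^j$ for every $j\le d$. ∎

**Lemma 2.** *Let $\mathcal F$ be a family of at most $4^n$ real functions of $A\subseteq[n]$. Let $M\ge1$ and $0<\delta\le1$. There is a list of at most $2^{CMn^2/\delta^2}$ set functions with the following property. Whenever a system and an outcome $s$ admit $\varphi_1,\dots,\varphi_M\in\mathcal F$ and functions $h_1,\dots,h_M$ of $\mathbf R$ with*

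$$
\Big\|P_Ag_s-\sum_{l=1}^M\varphi_l(A)h_l\Big\|\le\delta\quad\text{for all }A, \tag{A2}
$$

*the function $j_s$ is uniformly within $8\sqrt\delta$ of a member of the list.*

*Proof.* For each outcome $\mathbf r$, clip $\sum_l\varphi_l(A)h_l(\mathbf r)$ to $[0,1]$ and round down to a multiple of $\delta$. Call the result $u_{\mathbf r}(A)$. Then $\mathbb E|P_Ag_s-u_{\mathbf R}(A)|\le2\delta$, so

$$
|\mathbb E\,\eta(P_Ag_s)-\mathbb E\,\eta(u_{\mathbf R}(A))|\le2\sqrt{2\delta}<3\sqrt\delta .
$$

Draw $\nu=\lceil n/\delta\rceil$ independent outcomes of $\mathbf R$. By Hoeffding's inequality, the sample average of $\eta(u_{\mathbf r}(A))$ misses its mean by more than $\sqrt\delta$ with probability at most $2e^{-2n}$. Since $2^{n+1}e^{-2n}<1$, some sample works for all $A$. By Eq. (A1), its $\nu$ functions $u_{\mathbf r}$ determine $j_s$ to within $8\sqrt\delta$.

It remains to count. There are at most $4^{nM}$ choices of the $\varphi_l$. Given these, $u_{\mathbf r}$ is determined by the truth values of at most $2^n/\delta$ affine inequalities in the $M$ numbers $h_l(\mathbf r)$. By Fact 1, the list has at most

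$$
4^{nM}(2^n/\delta+1)^{(M+1)\nu}\le2^{CMn^2/\delta^2}
$$

members. ∎

**Lemma 3.** *For $\tau\ge1$ and $0<\xi\le1$, there is a list of at most*

$$
2^{\,2^{C\sqrt{n\tau}\,\log(2/\xi)}}
$$

*set functions that approximates every $j_s$, in every system of relaxation time at most $\tau$, uniformly to within $\xi$.*

*Proof.* Apply Lemma 1 with $K=n\tau$ and $\delta=(\xi/8)^2$. The spectral bounds on $H_A$ give

$$
\|Q(H_A/n)-P_A\|\le\delta/2\quad\text{for all }A. \tag{A3}
$$

Write $Q(t)=\sum_ja_jt^j$ and $W=\sum_j|a_j|\le9^d$. Choose $j$ with probability $|a_j|/W$, and then choose $i_1,\dots,i_j$ independently and uniformly from $[n]$. Put

$$
\varphi(A)=b_{i_1}\cdots b_{i_j},\qquad h=\operatorname{sign}(a_j)\,D_{i_1}\cdots D_{i_j}g_s .
$$

Then $\|h\|\le1$, and the mean of $W\varphi(A)h$ is $Q(H_A/n)g_s$.

Average $M$ independent copies. For fixed $A$, the norm of the error has mean at most $W/\sqrt M$, and changing one copy changes it by at most $2W/M$. By McDiarmid's inequality, it exceeds $3W\sqrt{n/M}$ with probability at most $e^{-n}<2^{-n}$.

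For $M=\lceil36n\,81^d/\delta^2\rceil$, some choice of copies therefore has error at most $\delta/2$ for every $A$. Together with Eq. (A3), this gives Eq. (A2), with $\mathcal F$ the $2^n$ monomials in the $b_i$. Lemma 2 completes the proof. ∎

For the lower bounds, let $(Z_t)$ be standard Brownian motion and define

$$
\psi(\rho)=I(\operatorname{sign}Z_1;Z_\rho),\qquad0\le\rho\le1.
$$

This function tends to 0 at 0 and to 1 at 1. The martingale $\mathbb E[\operatorname{sign}Z_1|Z_\rho]$ has second moment $\frac2\pi\arcsin\rho$. For $\rho\le\rho'$, Pinsker's inequality therefore gives

$$
\psi(\rho')-\psi(\rho)\ge\frac{\arcsin\rho'-\arcsin\rho}{\pi\ln2}\ge\frac{\rho'-\rho}3 . \tag{A4}
$$

**Lemma 4.** *On a finite-dimensional Euclidean space $E$, let $0\preceq G_i\preceq(\tau-1)I$ for $i\in[n]$, and let $\|v\|\le1$. Define*

$$
F(A)=\Big\langle v,\Big(I+\sum_{i\notin A}G_i\Big)^{-1}v\Big\rangle=\max_{u\ne0}\frac{\langle v,u\rangle^2}{\|u\|^2+\sum_{i\notin A}\langle u,G_iu\rangle}. \tag{A5}
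$$

*There are systems with a uniform binary target and relaxation time at most $\tau$ in which both functions $j_s(A)$ are arbitrarily close to $\frac12\psi(F(A)-F(\emptyset))$, for all $A$.*

*Proof.* Let $X=(X_1,\dots,X_n)\in E^n$ be Gaussian with density proportional to $e^{-U_0}$, where

$$
U_0(x)=\frac12\sum_i\|x_i\|^2+\frac12\Big\|\sum_iG_i^{1/2}x_i\Big\|^2 .
$$

Put $Y=\langle v,\sum_iG_i^{1/2}X_i\rangle$, and let $V$ be the row of blocks $(G_i^{1/2})_{i\notin A}$. Given $X_A$, the remaining variables have covariance $(I+V^{\mathsf T}V)^{-1}$. Hence

$$
\operatorname{Var}(Y|X_A)=\langle v,V(I+V^{\mathsf T}V)^{-1}V^{\mathsf T}v\rangle=\|v\|^2-F(A).
$$

Add independent centered Gaussian noise to $Y$ to bring its variance to 1, and let $S$ be the sign of the result. The variance explained by $X_A$ is $F(A)-F(\emptyset)$, so $I(S;X_A)=\psi(F(A)-F(\emptyset))$. By symmetry, each outcome of $S$ contributes half.

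Let $R_i$ record the cell containing $X_i$ in a finite partition of $E$ into possibly unbounded boxes. Along refinements that generate the Borel sets, martingale convergence gives the claimed limits of $j_s(A)$. It remains to verify Eq. (4) for every such partition.

First consider $U=U_0+\sum_iU_i(x_i)$, with each $U_i$ smooth, convex and nonnegative. The block diagonal part of $\nabla^2U$ has blocks $I+G_i+\nabla^2U_i$, and so it is at most $\tau\nabla^2U$. Write $\mathcal L=\sum_i\mathcal L_i$, where $\mathcal L_i$ differentiates only in $x_i$. Applying Fact 2 to each block and to the whole space gives

$$
\sum_i\mathbb E(\mathcal L_iu)^2\le\tau\,\mathbb E(\mathcal Lu)^2 .
$$

Each $\mathcal L_iu$ has conditional mean zero given $X_{-i}$. By the Cauchy–Schwarz inequality,

$$
(\mathbb E f\mathcal Lu)^2\le\Big(\sum_i\mathbb E\operatorname{Var}(f|X_{-i})\Big)\,\tau\,\mathbb E(\mathcal Lu)^2 .
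$$

The density statement in Fact 2 now yields

$$
\operatorname{Var}f\le\tau\sum_i\mathbb E\operatorname{Var}(f|X_{-i}). \tag{A6}
$$

Conditioning on a value of $\mathbf R_A$ restricts each $X_i$ with $i\in A$ to a box. This conditional law is a limit in total variation of laws of the preceding form: take $U_i$ to be a growing multiple of a smooth convex function that vanishes exactly on the closed box.

For $|f|\le1$, each term of Eq. (A6) is an infimum of expectations of functions bounded by 4. It is therefore continuous in total variation, and the inequality passes to the limit.

Now let $f$ be a function of $\mathbf R$. The terms with $i\in A$ vanish, and the others can only increase when $X_{-i}$ is replaced by $\mathbf R_{-i}$. Averaging over $\mathbf R_A$ gives Eq. (4). ∎

**Lemma 5.** *Let $1\le m<k$ and $L\ge1/k$. Let $\mathcal U$ consist of all subsets of $[k]$ larger than $m$, together with any family of subsets of size $m$. Put $\sigma=1-e^{-13\sqrt{k/L}}$. There are $0\preceq G_1,\dots,G_k\preceq LI$ and $\|v\|\le1$ for which the function in Eq. (A5) satisfies*

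$$
F(A)\ge\frac1{1+\sqrt\sigma}\quad(A\in\mathcal U),\qquad F(B)\le\frac\sigma{1+\sqrt\sigma}\quad(B\notin\mathcal U).
$$

*These two bounds differ by $1-\sqrt\sigma\ge\frac12e^{-13\sqrt{k/L}}$.*

*Proof.* Choose $\omega\in(0,\pi/4]$ with $\tan^2\omega=1/(kL)$, and set

$$
\kappa=L\sin^2\omega,\qquad\zeta=\tfrac12L\sin\omega\cos\omega,\qquad\gamma=\frac{1+\kappa(k-m)}\zeta .
$$

Then $\kappa\le1/k$ and $\zeta\ge\frac14\sqrt{L/k}$, so $\gamma\le8\sqrt{k/L}$.

We work in the Hilbert space of functions from $[0,\pi/2]$ to $(\mathbb R^2)^{\otimes k}$, with measure $\zeta^{-1}e^{-\gamma\theta}d\theta$. Let $\Lambda_i$ project the $i$th tensor factor onto its second coordinate. For $A\subseteq[k]$, define

$$
z_A(\theta)=(\cos\theta)^{\left||A|-m\right|}\bigotimes_{i=1}^k\begin{pmatrix}\cos(\omega+\theta\mathbf 1[i\in A])\\ \sin(\omega+\theta\mathbf 1[i\in A])\end{pmatrix}.
$$

For $B\subseteq[k]$, define the positive semidefinite form

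$$
\mathcal E_B(z,z')=\big(1+\kappa(|B|-m)\big)\langle z,z'\rangle+L\sum_{i\notin B}\langle\Lambda_iz,z'\rangle .
$$

For $i\notin B$ we have $L\|\Lambda_iz_B\|^2=\kappa\|z_B\|^2$. Thus, for every $B$,

$$
\mathcal E_B(z_B,z_B)=\gamma\zeta\|z_B\|^2\le\int_0^{\pi/2}\gamma e^{-\gamma\theta}d\theta\le\sigma. \tag{A7}
$$

Now take $A\in\mathcal U$ and $B\notin\mathcal U$. Then $|A|\ge m\ge|B|$ and $t=|A\setminus B|\ge1$. Since $|A|-|B|+|A\triangle B|=2t$, the inner product of $z_A(\theta)$ and $z_B(\theta)$ is $f(\theta)=\cos^{2t}\theta$.

Inserting $\Lambda_i$ multiplies this inner product by $\sin^2\omega$ when $i\notin A\cup B$. When $i\in A\setminus B$, it multiplies it by

$$
\frac{\sin\omega\,\sin(\omega+\theta)}{\cos\theta}=\sin^2\omega+\sin\omega\cos\omega\tan\theta .
$$

Using $f'=-2t\tan\theta\,f$, we obtain

$$
\mathcal E_B(z_B,z_A)=\int_0^{\pi/2}e^{-\gamma\theta}(\gamma f-f')\,d\theta=\big[-e^{-\gamma\theta}f\big]_0^{\pi/2}=1. \tag{A8}
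$$

Put $\lambda=\sigma^{1/4}$. Adjoin one real coordinate, and let $E$ be the span of the vectors $(\lambda,z_A)$ with $A\in\mathcal U$. Define $G_i$ on $E$ by the quadratic form $(y,z)\mapsto L\|\Lambda_iz\|^2$. Let $v$ be the projection of $(1,0)$ onto $E$, so that $\langle v,(y,z)\rangle=y$.

For $A\in\mathcal U$, the first coefficient in $\mathcal E_A$ is at least 1. Testing Eq. (A5) at $(\lambda,z_A)$ and using Eq. (A7) gives

$$
F(A)\ge\frac{\lambda^2}{\lambda^2+\sigma}=\frac1{1+\sqrt\sigma}.
$$

For $B\notin\mathcal U$, Eq. (A8) and linearity give $\mathcal E_B(z_B,z)=y/\lambda$ for every $(y,z)\in E$. By the Cauchy–Schwarz inequality and Eq. (A7),

$$
(\lambda+\lambda^{-1})^2y^2=\big(\lambda y+\mathcal E_B(z_B,z)\big)^2\le(\lambda^2+\sigma)\big(y^2+\mathcal E_B(z,z)\big).
$$

The first coefficient in $\mathcal E_B$ is at most 1, so the last factor is at most the denominator in Eq. (A5). Hence

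$$
F(B)\le\frac{\lambda^2+\sigma}{(\lambda+\lambda^{-1})^2}=\frac\sigma{1+\sqrt\sigma}.\qquad∎
$$

**Theorem 1.** *Fix $q\ge2$. For all sufficiently large $n$, all $\tau\ge2$ and all $2^{-n}\le\varepsilon\le1/150$, Eq. (5) holds with constants depending only on $q$. The lower bound is attained by systems with binary targets, any two of which differ by more than $\varepsilon$ in some mutual information $I(S;A)$.*

*Proof.* For the upper bound, apply Lemma 3 with $\xi=\varepsilon/(2q)$. By Eq. (2), two systems assigned the same $q$ members of the list are not $\varepsilon$-distinguishable. This gives

$$
\log\log N\le C\sqrt{n\tau}\log(2q/\varepsilon).
$$

Rounding every $j_s(A)$ down to a multiple of $\varepsilon/q$ also gives $N\le(q/\varepsilon+1)^{q2^n}$. Hence $\log\log N=O_q(n)$ as well.

For the lower bound, put

$$
k=\Big\lfloor\min\Big\{n,\ \frac{\sqrt{n\tau}\,\ln(1/\varepsilon)}{52}\Big\}\Big\rfloor,\qquad\ell=\lfloor n/k\rfloor,\qquad L=\ell(\tau-1).
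$$

Then $kL\ge n(\tau-1)/2\ge n\tau/4$. Apply Lemma 5 with $m=\lceil k/2\rceil$.

Divide the sources into $k$ blocks of size $\ell$. Assign $G_i/\ell$ to each source in block $i$, and zero to any remaining source. Identify a subset of $[k]$ with the union of its blocks. We have

$$
\tfrac16e^{-13\sqrt{k/L}}\ge\tfrac16e^{-26k/\sqrt{n\tau}}\ge\tfrac16\sqrt\varepsilon>2\varepsilon .
$$

For each $\mathcal U$, Lemma 4 and Eq. (A4) therefore give a system of relaxation time at most $\tau$ with

$$
I(S;A)-I(S;B)>2\varepsilon\qquad(A\in\mathcal U,\ B\notin\mathcal U). \tag{A9}
$$

Consider the families $\mathcal U$ that contain exactly $\lfloor\frac12\binom km\rfloor$ sets of size $m$. For any two of them, there are $A\in\mathcal U\setminus\mathcal U'$ and $B\in\mathcal U'\setminus\mathcal U$. By Eq. (A9), their systems differ by more than $2\varepsilon$ at $A$ or at $B$. For large $k$ there are at least $2^{2^{k/2}}$ such families. ∎

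The lower bound uses $\tau\ge2$ only to replace $\tau-1$ by $\tau/2$. For any fixed $\tau>1$, the same proof gives $\log\log N=\Omega_\tau(\sqrt n)$.

**Theorem 2.** *For every $\varepsilon>0$, every system with relaxation time at most $\tau$ has an approximation of the form (6). If $\varepsilon\le1/150$, $n$ is large and $2\le\tau\le n$, some such system with a binary target requires order $d\ge c\sqrt{n\tau}$.*

*Proof.* Choose a polynomial $\sum_{j\le r}a_jt^j$ within $\varepsilon/(2q)$ of $\eta$ on $[0,1]$. Let $M_s$ be multiplication by $g_s$. Functions of $\mathbf R_A$ can be taken outside $P_A$, so

$$
\mathbb E(P_Ag_s)^j=\langle1,(P_AM_s)^j1\rangle .
$$

Replace each $P_A$ by $Q(H_A/n)$, with $Q$ given by Lemma 1 for $K=n\tau$. All factors are contractions, so by Eq. (A3) the error is at most $j\delta/2$. Choose $\delta$ with $\delta\sum_jj|a_j|\le\varepsilon/q$.

By Eq. (A1), $I(S;A)=H(S)+\sum_s\mathbb E\,\eta(P_Ag_s)$. This is now within $\varepsilon$ of a polynomial in the $b_i$ of degree $O_{q,\varepsilon}(\sqrt{n\tau})$. Expanding in the variables $1-b_i$ gives Eq. (6).

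Conversely, suppose that order $d$ suffices for all the systems in Eq. (A9) with $\varepsilon=1/150$. After subtracting constants, polynomials of degree $d$ in the $k$ block indicators then realize every sign pattern on the sets of size $m$. Comparing dimensions gives $\sum_{j\le d}\binom kj\ge\binom km$. For large $k$, this forces $d\ge k/3\ge c\sqrt{n\tau}$. ∎

**Theorem 3.** *Let $n,q\ge2$.*

*(a) For $\tau\ge1$, all but at most $2^{2^{n/2}}$ nodes satisfy the upper bound in Eq. (7).*

*(b) For $\tau\ge2$, every middle-layer node satisfies the lower bound in Eq. (7), already with a uniform binary target. For such targets, $\Pi^*_\tau(\alpha)\to1$ uniformly over middle-layer nodes as $\tau/n\to\infty$.*

*Proof.* (a) Suppose that $\Pi(\alpha)>2q\xi$ in some system. One of the gaps in Eq. (3) then exceeds $2\xi$. It follows that ${\uparrow}\alpha$ is an upper level set of a member of the list in Lemma 3. Each member has at most $2^n$ nonempty upper level sets.

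With $C$ the constant of Lemma 3, choose $\log(2/\xi)=\sqrt{n/\tau}/(4C)$. The number of exceptional nodes is at most $2^{n+2^{n/4}}$, which is at most $2^{2^{n/2}}$ for $n\ge8$. If $\xi>1$ or $n<8$, the bound follows from $\Pi\le\log q$, after decreasing $c$ if necessary.

(b) Use Lemmas 4 and 5 with $k=n$, $m=\lceil n/2\rceil$, $L=\tau-1$ and $\mathcal U={\uparrow}\alpha$. By Eqs. (3) and (A4),

$$
\Pi^*_\tau(\alpha)\ge\tfrac16e^{-13\sqrt{n/(\tau-1)}}\ge\tfrac17e^{-19\sqrt{n/\tau}} .
$$

Moreover, $F(A)-F(\emptyset)$ is at least $1-\sqrt\sigma$ on $\mathcal U$ and at most $\sigma$ elsewhere. Thus $\Pi^*_\tau(\alpha)\ge\psi(1-\sqrt\sigma)-\psi(\sigma)$, and $\sigma\to0$ as $\tau/n\to\infty$. ∎

**Theorem 4.** *For systems with independent sources and $0<\varepsilon\le1$,*

$$
\log\log N\le Cn^{1/3}\log(2n)\log(2q/\varepsilon).
$$

*Furthermore, for large $n$, all but at most $2^{2^{n/2}}$ nodes satisfy $\Pi(\alpha)\le16q\,2^{-cn}$ in every such system.*

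*Proof.* The projections $D_i$ now commute. We therefore have an orthogonal decomposition $g_s=\sum_{T\subseteq[n]}g_T$ with

$$
D_ig_T=\mathbf 1[i\in T]\,g_T,\qquad P_Ag_s=\sum_{T\subseteq A}g_T .
$$

Give $T$ the weight $\|g_T\|^2$, so that the total weight is at most 1. Put

$$
\delta=\Big(\frac\varepsilon{16q}\Big)^2,\qquad\beta=\frac{\delta^2}4,\qquad r=\lceil n^{2/3}\rceil,\qquad t=\lceil n/r\rceil .
$$

We partition the sets $T$ recursively. Each part $\mathcal T$ comes with a set $U$ containing all its members, and initially $U=[n]$. Call a part *settled* if, whenever $|U\setminus A|>r$, its members contained in $A$ have at most a fraction $\beta$ of its weight.

If a part is not settled, choose a violating $A$ and split it in two. The members contained in $A$ form the first child, with $U$ replaced by $U\cap A$. The others form the second child, with $U$ unchanged.

Any branch enters a first child at most $t$ times, since each such step removes more than $r$ elements of $U$. A set $T$ drawn according to weight enters the first child with conditional probability greater than $\beta$ at every split. Its expected number of splits is therefore at most $t/\beta$.

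Stop at depth $K=\lceil t/\beta^2\rceil$. By Markov's inequality, the unsettled parts have total weight at most $\beta$. There are at most $(K+1)^t$ parts, because a branch is determined by the depths at which it enters a first child.

Take $Q$ from Lemma 1 for the interval $[1/r,1]$, and let $d$ be its degree. Approximate the contribution of each settled part to $P_Ag_s$ by

$$
\mathbf 1\big[|U\setminus A|\le r\big]\;Q\Big(\frac1r\sum_{i\in U}b_iD_i\Big)\sum_{T\in\mathcal T}g_T ,
$$

and discard the unsettled parts. The polynomial multiplies $g_T$ by $Q(|T\setminus A|/r)$. By orthogonality, the total squared error is at most $\beta+\beta+\delta^2/4\le\delta^2$ for every $A$.

Expanding the polynomials gives Eq. (A2) with

$$
M\le(K+1)^t(n+1)^d\le2^{Cn^{1/3}\log(2n)\log(2/\delta)} .
$$

Each $\varphi_l$ is determined by a set $U$ and a monomial, so it lies in a fixed family of at most $4^n$ functions. Since $8\sqrt\delta=\varepsilon/(2q)$, Lemma 2 gives the first claim, as in the proof of Theorem 1.

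For the second claim, take $\delta=2^{-2cn}$ in Fact 3, with $c$ small. The degree is then at most $n/100$. Substituting the commuting projections $b_iD_i$ into one minus this polynomial approximates $P_A$ to within $\delta$.

Thus Eq. (A2) holds with $M\le2^{n/8}$ monomials, and for large $n$ the list in Lemma 2 has at most $2^{2^{n/4}}$ members. The level-set argument of Theorem 3(a), with $\xi=8\sqrt\delta$, completes the proof. ∎
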